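# ON A MULTIVARIATE ANALOGUE OF LAPLACE'S CONTINUED FRACTION

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A probabilistic constraint with normally distributed right hand sides has, after standardization, the form $F(\mathbf z)\ge p$, where

$$F(\mathbf z)=\mathbf P(\xi_1\le z_1,\dots,\xi_m\le z_m). \tag{1.1}$$

Here the $\xi_i$ are jointly normal and standardized, and $\mathbf z$ depends on the decision. We assume throughout that the correlation matrix $R=(r_{ij})$ is nonsingular. The univariate standard normal density and distribution function are denoted by $\phi$ and $\Phi$, and the prime on a vector means transposition.

In Prékopa's paper [9] the derivatives of $F$ are more accessible than its value. The formula

$$\partial_iF(\mathbf z)=\phi(z_i)\,\mathbf P(\xi_j\le z_j,\ j\ne i\mid \xi_i=z_i) \tag{1.2}$$

lowers the dimension, and its repeated use gives every derivative. For $m=2$ he obtains the derivatives in closed form and finds their signs uniformly in the correlation. For the value of $F$, which his algorithm also needs, he refers to tables.

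This suggests the following question. *Can the value be recovered from the derivatives at the same point by rational operations, with an error whose sign is known and whose size is bounded independently of the correlations?*

For $m=1$ this is done by the convergents of Laplace's continued fraction (see [14]),

$$c_k(x)=\phi(x)\,\frac{1}{x+}\ \frac{1}{x+}\ \frac{2}{x+}\cdots\frac{k-1}{x},\qquad k\ge1.$$

For $x>0$ they approach $1-\Phi(x)$ alternately from above and from below. We put $\delta_k(x)=|1-\Phi(x)-c_k(x)|$.

For arbitrary $m$, let $\alpha,\gamma$ run through the multi-indices of orders $1,\dots,k$, and define

$$\mathbf g_k=(\partial^\alpha F(\mathbf z))_\alpha,\qquad H_k=(\partial^{\alpha+\gamma}F(\mathbf z))_{\alpha,\gamma},\qquad C_k(\mathbf z)=-\mathbf g_k'H_k^{-1}\mathbf g_k. \tag{1.3}$$

The value $F(\mathbf z)$ does not enter (1.3). For $m=1$ we have $C_k=c_k$.¹ Writing $\underline z=\min_i z_i$, we shall prove the following.

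- If $F(\mathbf z)=\Phi(x)>\frac12$, then every $C_k$ exists and $0<(-1)^k(1-F-C_k)\le\delta_k(x)$.
- If $\underline z<0$, then every $C_k$ exists and $0<(-1)^k(F+C_k)\le\delta_k(|\underline z|)$.
- We have $C_k\to1-F$ if and only if $\underline z>0$. For fixed $R$ and $\mathbf z$ the error is then $\exp\{-(2\underline z+o(1))\sqrt k\}$.

The first two bounds depend neither on $m$ nor on $R$, and they are attained for $m=1$.

The proofs rest on two families of inequalities for the derivatives of $F$, with one member of each order $k$ (Theorems 1 and 3). For $k=1$ these are the logarithmic concavity of $F$, due to Prékopa [10], and the concavity of $\Phi^{-1}(F)$, due to Ehrhard [3]. Recent work uses these first members [4, 8] or studies their analogues for other measures [2]. To our knowledge the inequalities for general $k$ and $m$ are new. Earlier multivariate versions of Mills' ratio [5, 11, 12] give bounds or asymptotic expansions for the probability of a remote orthant. The sequence (1.3) converges at every fixed point with $\underline z\neq0$.

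We have borrowed two methods. Theorem 1 is a normal analogue of the Hodge–Riemann relations for simple polytopes, proved by McMullen [7] and Timorin [13]. As in their proofs, the assertion for the facets keeps a quadratic form from degenerating. For $m=1$ that theorem belongs to the theory of total positivity [6]. The use of the maximum principle for the heat equation in Theorem 3 follows Borell [1].

¹ In one variable, $F+C_k$ is the quotient of Hankel determinants in Wynn's confluent $\varepsilon$-algorithm [15].

## 2 Preliminary Lemmas

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in $\mathbf u=(u_1,\dots,u_m)$, and let $\mathcal P_{-1}=\{0\}$. A smooth function $f$ and a point $\mathbf z$ define the symmetric bilinear form

$$\langle P,Q\rangle=\langle P,Q\rangle_f=(P(\partial)Q(\partial)f)(\mathbf z).$$

Let $\mathcal Q_k$ be the set of elements of $\mathcal P_k$ orthogonal to $\mathcal P_{k-1}$. We call $f$ *alternating up to order $k$* at $\mathbf z$ if

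$$|P|^2:=(-1)^j\langle P,P\rangle>0\quad\text{for } 0\ne P\in\mathcal Q_j,\ \ j=0,\dots,k. \tag{2.1}$$

We call $f$ *alternating* if this holds for all $k$ and $\mathbf z$.

Under (2.1) we have $\mathcal P_k=\mathcal Q_0\oplus\dots\oplus\mathcal Q_k$, and the form is nondegenerate on $\mathcal P_k$. Condition (2.1) says that certain successive Schur complements are definite, so it is an open condition on the derivatives of order at most $2k$.

For alternating $f$ there is a unique $W_k\in\mathcal P_k$ with

$$\langle W_k,Q\rangle=Q(\mathbf 0)\quad\text{for all }Q\in\mathcal P_k. \tag{2.2}$$

With $W_{-1}=0$ we put

$$K_k=W_k(\mathbf 0)=\langle W_k,W_k\rangle,\qquad T_k=W_k-W_{k-1}\in\mathcal Q_k,\qquad b_k=|T_k|^2=(-1)^k(K_k-K_{k-1}).$$

For $P\in\mathcal Q_k$ we have $P(\mathbf 0)=\langle P,T_k\rangle$. Hence $b_k=\sum\pi(\mathbf 0)^2/|\pi|^2$, where $\pi$ runs through an orthogonal basis of $\mathcal Q_k$.

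Three observations will be used.

(a) A nonsingular affine change of variables preserves (2.1), $K_k$ and $b_k$.

(b) Multiplication of $f$ by $ce^{\mathbf a'\mathbf z}$, $c>0$, preserves (2.1), since it amounts to the substitution $\mathbf u\to\mathbf u+\mathbf a$ and a positive factor. If $\mathbf a=\mathbf 0$, it divides $b_k$ by $c$.

(c) If $f=\prod f_i(z_i)$ with alternating factors, then $f$ is alternating and $b_k(f)=\sum_{|\alpha|=k}\prod_i b_{\alpha_i}(f_i)$. Indeed, the products of the univariate orthogonal polynomials form an orthogonal basis.

For $k\ge0$ define

$$I_k(x)=\int_{-\infty}^x(x-y)^k\phi(y)\,dy,\qquad M_k(x)=\int_{-\infty}^{\infty}(x-y)^k\phi(y)\,dy,\qquad \rho_k(x)=\frac{I_k(-x)}{I_k(x)}.$$

The function $\rho_k$ decreases from $\infty$ to $0$. It satisfies $\rho_k(-x)=1/\rho_k(x)$ and $M_k/I_k=1+(-1)^k\rho_k$.

**LEMMA 1** *For $k\ge1$ we have*

$$\rho_k''+x\rho_k'=\frac{2(\rho_k')^2}{\rho_k+\rho_{k-1}}, \tag{2.3}$$

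$$\sqrt{x^2+4k}\le-(\log\rho_k)'\le\sqrt{x^2+4k+4}. \tag{2.4}$$

PROOF. Differentiation and integration by parts give

$$I_k'=kI_{k-1},\qquad I_1=xI_0+\phi,\qquad I_{k+1}=xI_k+kI_{k-1}. \tag{2.5}$$

By induction, $I_k(x)I_{k-1}(-x)+I_{k-1}(x)I_k(-x)=(k-1)!\,\phi(x)$. Therefore

$$\rho_k+\rho_{k-1}=\frac{(k-1)!\,\phi}{I_kI_{k-1}},\qquad \rho_k'=-\frac{k!\,\phi}{I_k^2}.$$

With $\mu=I_k'/I_k$, both sides of (2.3) equal $-2\mu\rho_k'$.

By (2.5) we also have $\mu(x+\mu)=kI_{k-1}I_{k+1}/I_k^2=k-\mu'$. This quantity is at least $k$ by Schwarz's inequality. It is at most $k+1$, because $I_k/\phi=\int_0^\infty s^ke^{sx-s^2/2}ds$ is logarithmically convex. Thus $2\mu(x)+x$ lies between the two roots in (2.4). Since $-(\log\rho_k)'=\mu(x)+\mu(-x)$, the lemma follows. □

Let $\phi_\Sigma$ denote the centered normal density with positive definite covariance matrix $\Sigma$.

**LEMMA 2** *The function $\phi_\Sigma$ is alternating. If $0<s<1$ and $\tau=(1-s)/(1+s)$, then*

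$$\sum_{k\ge0}s^kb_k(\phi_\Sigma)=\frac1{(1-s)^m\phi_{\tau\Sigma}(\mathbf z)}. \tag{2.6}$$

*For $m=1$ and $f=\Phi$, the polynomial $M_k(x+u)/I_k(x)$ has the property (2.2) at the point $x$.*

PROOF. We have $\sum t^kM_k(x)/k!=e^{tx+t^2/2}$ and $e^{tx+t^2/2}\phi(y+t)=e^{t(x-y)}\phi(y)$. Comparing the coefficients of $t^k$, we obtain

$$M_k\Big(x+\frac d{dy}\Big)\phi(y)=(x-y)^k\phi(y). \tag{2.7}$$

For $f=\phi$ at the point $x$, the monic polynomial $\pi_k=M_k(x+u)$ is therefore orthogonal to $\mathcal P_{k-1}$, and $\langle\pi_k,\pi_k\rangle=(-1)^kk!\,\phi(x)$. So $\phi$ is alternating, with $b_k=M_k(x)^2/(k!\,\phi(x))$.

If $\eta_1,\eta_2$ are independent standard normal variables, then (Mehler's formula)

$$\sum_k\frac{s^kM_k(x)^2}{k!}=\mathbf E\,e^{s(x-\eta_1)(x-\eta_2)}=(1-s^2)^{-1/2}e^{sx^2/(1-s)}.$$

This is (2.6) for $\phi$. The assertions about $\phi_\Sigma$ follow by (a), (b) and (c).

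Finally, integration of (2.7) gives $M_k(x+d/dy)\Phi(y)=\int_{-\infty}^y(x-t)^k\phi(t)\,dt$. At $y=x$ this function equals $I_k(x)$, and its derivatives of orders $1,\dots,k$ vanish. □

**LEMMA 3** *Let $\partial_if$ be alternating. If $f$ is alternating up to order $k$ at $\mathbf z$, then it is so at $\mathbf z+t\mathbf e_i$ for every $t\ge0$.*

PROOF. By induction on $k$ we may assume the assertion for the orders below $k$. For a homogeneous polynomial $P$ of degree $k$, let $P_t$ be the element of $\mathcal Q_k$ at $\mathbf z+t\mathbf e_i$ with leading part $P$. It depends smoothly on $t$. Put

$$q_t(P)=(-1)^k(P_t(\partial)^2f)(\mathbf z+t\mathbf e_i).$$

Suppose that there is a first $t_0>0$ at which $q_t$ is not positive definite. Then $q_{t_0}$ is semidefinite and has a null vector $P\ne0$, so $P_{t_0}$ is orthogonal to all of $\mathcal P_k$. In particular, for $Q\in\mathcal P_{k-1}$,

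$$\langle P_{t_0},Q\rangle_{\partial_if}=\langle P_{t_0},u_iQ\rangle_f=0.$$

Thus $P_{t_0}$ belongs to the space $\mathcal Q_k$ of $\partial_if$. When $q_t(P)$ is differentiated, the term containing $dP_t/dt$ vanishes by orthogonality. Hence

$$\frac d{dt}q_t(P)\Big|_{t=t_0}=(-1)^k\langle P_{t_0},P_{t_0}\rangle_{\partial_if}>0.$$

This is impossible, because $q_t(P)>0$ for $t<t_0$ and $q_{t_0}(P)=0$. □

## 3 A Sign Theorem for the Normal Distribution Function

For $J\subset\{1,\dots,m\}$ let

$$F_J(\mathbf z;\Sigma)=\int\phi_\Sigma(\mathbf z-\mathbf y)\,d\mathbf y,$$

where the integral is over $y_i\ge0$, $i\in J$, and $y_i=0$ for $i\notin J$. Then $F_\emptyset=\phi_\Sigma$, and $\partial_iF_J=F_{J\setminus\{i\}}$ for $i\in J$. The full index set gives the distribution function $F(\mathbf z;\Sigma)$.

**THEOREM 1** *For every positive definite $\Sigma$, all the functions $F_J$, and in particular $F$, are alternating.*

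PROOF. We use induction on the size of $J$. The empty set is covered by Lemma 2.

Let $J\ne\emptyset$. Minimize $\frac12\mathbf d'\Sigma^{-1}\mathbf d-\sum_{i\in J}\log d_i$ over the vectors $\mathbf d$ that are positive on $J$ and zero elsewhere. At the minimum, the vector $\mathbf a=\Sigma^{-1}\mathbf d$ satisfies $a_i=1/d_i>0$ for $i\in J$. For $\lambda>0$ we have

$$F_J(\mathbf z-\lambda\mathbf d)=e^{\lambda\mathbf a'\mathbf z-\lambda^2\mathbf a'\mathbf d/2}\int\phi_\Sigma(\mathbf z-\mathbf y)e^{-\lambda\mathbf a'\mathbf y}\,d\mathbf y .$$

The last integral, multiplied by $\prod_{i\in J}\lambda a_i$, tends to $\phi_\Sigma(\mathbf z)$ together with all derivatives as $\lambda\to\infty$.

Fix $k$ and $\mathbf z$. By (b), Lemma 2 and the openness of (2.1), $F_J$ is alternating up to order $k$ at $\mathbf z-\lambda\mathbf d$ when $\lambda$ is large. We pass from this point to $\mathbf z$ by increasing the coordinates in $J$ one after another. At each step Lemma 3 applies, by the induction hypothesis. □

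REMARK 1 For $P=\mathbf v'\mathbf u-\partial_{\mathbf v}F/F\in\mathcal Q_1$ we have $\langle P,P\rangle=F\,\partial_{\mathbf v}^2\log F$. So order one is logarithmic concavity. The higher orders do not extend to translates of arbitrary convex sets. For $f(x)=\Phi(x+a)-\Phi(x-a)$ with $a>\sqrt3$ we have $f^{(4)}(0)<0$, and order two fails at $0$.

For the distribution function $F$ we now put

$$\varepsilon_k=(-1)^k(K_k-1),\qquad\text{so that}\qquad b_k=\varepsilon_k+\varepsilon_{k-1}\quad(k\ge1).$$

The matrix of the form on $\mathcal P_k$ in the basis of monomials is $\begin{pmatrix}F&\mathbf g_k'\\ \mathbf g_k&H_k\end{pmatrix}$, and $K_k$ is the first diagonal entry of its inverse. By Cramer's rule, $H_k$ is nonsingular exactly when $K_k\neq0$, and then

$$F+C_k=\frac1{K_k}=\frac1{1+(-1)^k\varepsilon_k}. \tag{3.1}$$

For $F=\Phi$, Lemma 2 gives $K_k=M_k/I_k$, that is, $\varepsilon_k=\rho_k$. By (2.5) we can write $I_k=M_k\Phi+\tilde M_k\phi$. Both $M_k$ and $\tilde M_k$ satisfy the recurrence in (2.5), with initial values $1,x$ and $0,1$ respectively. They are thus the denominators and numerators of Laplace's fraction. Hence $C_k=c_k$ for $m=1$. Using (2.4) and $\rho_k(0)=1$, we get for $x>0$

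$$\delta_k(x)=\frac{\rho_k(x)}{1+(-1)^k\rho_k(x)}\le\frac1{e^{2x\sqrt k}-1}. \tag{3.2}$$

In particular $\delta_k$ is decreasing.

We shall need the derivatives of $\varepsilon_k$. Let $L_{\mathbf v}=\mathbf v'\mathbf u$. By (2.2) the product $L_{\mathbf v}W_k$ is orthogonal to $\mathcal P_{k-1}$. Therefore

$$L_{\mathbf v}W_k=S_{\mathbf v,k}+Y_{\mathbf v,k+1},\qquad S_{\mathbf v,k}\in\mathcal Q_k,\quad Y_{\mathbf v,k+1}\in\mathcal Q_{k+1}.$$

**LEMMA 4** *The function $\varepsilon_k$ is nonincreasing in every variable, and*

$$(\partial_{\mathbf v}\varepsilon_k)^2\le b_k|S_{\mathbf v,k}|^2,\qquad \partial_{\mathbf v}^2\varepsilon_k=|S_{\mathbf v,k}|^2+|Y_{\mathbf v,k+1}|^2. \tag{3.3}$$

*If $\Sigma$ depends on $t$ with $d\Sigma/dt=\sum\mathbf v\mathbf v'$ (a finite sum), and $\mathcal L=\partial_t-\frac12\sum\partial_{\mathbf v}^2$, then*

$$\mathcal L\varepsilon_k=-\sum|S_{\mathbf v,k}|^2. \tag{3.4}$$

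PROOF. The rules for differentiating an inverse matrix give

$$\partial_{\mathbf v}K_k=-\langle L_{\mathbf v}W_k,W_k\rangle=-\langle S_{\mathbf v,k},T_k\rangle, \tag{3.5}$$

$$\partial_{\mathbf v}^2K_k=-\langle L_{\mathbf v}W_k,L_{\mathbf v}W_k\rangle+2\langle S_{\mathbf v,k},S_{\mathbf v,k}\rangle.$$

These imply (3.3), the first part by Schwarz's inequality in $\mathcal Q_k$. Since $\mathcal LF=0$, we have in the same way $\partial_tK_k=-\frac12\sum\langle L_{\mathbf v}W_k,L_{\mathbf v}W_k\rangle$. This gives (3.4).

Finally, (2.2) shows that $W_k$ lies in the space $\mathcal Q_k$ of the alternating function $\partial_iF$. Thus $\partial_i\varepsilon_k=-(-1)^k\langle W_k,W_k\rangle_{\partial_iF}\le0$. □

## 4 Comparison with the One-dimensional Case

**THEOREM 2** *Deleting one of the variables $\xi_i$ does not increase $\varepsilon_k$. In particular, for the function (1.1) and all $k\geq0$ and $\mathbf z$,*

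$$\varepsilon_k(\mathbf z)\ge\rho_k(\underline z)>0. \tag{4.1}$$

PROOF. Let $m\ge2$, let $F^*$ be the distribution function of $\xi_1,\dots,\xi_{m-1}$, and put

$$\bar F=F^*-F=\mathbf P(\xi_1\le z_1,\dots,\xi_{m-1}\le z_{m-1},\ -\xi_m<-z_m).$$

By Theorem 1 and (a), $\bar F$ is alternating. Stars will mark the objects belonging to $F^*$ in $m-1$ variables.

Let $n_k$ be the number of monomials in $m$ variables of degrees $k,k-2,k-4,\dots$, and let $n_{-1}=0$. Then $n_k-n_{k-1}=n_k^*$. For an alternating function, the form $(-1)^k\langle P,P\rangle$ on $\mathcal P_k$ has $n_k$ positive and $n_{k-1}$ negative squares.

Take a number $\lambda$ with $(-1)^k(\lambda-K_k)>0$. On $\mathcal P_k\oplus\mathbb R$ consider the form

$$q(P,t)=(-1)^k\{\langle P,P\rangle_F+2tP(\mathbf 0)+\lambda t^2\}=(-1)^k\{\langle P+tW_k,P+tW_k\rangle_F+(\lambda-K_k)t^2\}.$$

It is positive definite on a subspace of dimension $n_k+1$. The form $(-1)^k\langle P,P\rangle_{\bar F}$ is nonnegative on a subspace of codimension $n_{k-1}$. Their sum is therefore positive definite on a subspace of dimension $n_k^*+1$.

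This sum equals $q^*(P|_{u_m=0},t)$, so $q^*$ has at least $n^*_k+1$ positive squares. Completing the square in $q^*$, we conclude that $(-1)^k(\lambda-K_k^*)>0$. Letting $\lambda\to K_k$, we get $\varepsilon_k^*\le\varepsilon_k$.

Deleting all variables except one with $z_i=\underline z$ gives (4.1). □

By (a), it follows that $\varepsilon_k>0$ for every positive definite $\Sigma$.

**THEOREM 3** *For every positive definite $\Sigma$ and all $k\geq0$ and $\mathbf z$,*

$$\varepsilon_k(\mathbf z)\le\rho_k\big(\Phi^{-1}(F(\mathbf z))\big). \tag{4.2}$$

PROOF. For $k=0$ both sides equal $1/F-1$. Let $k\ge1$, and assume (4.2) with $k-1$ in place of $k$ for all covariance matrices. Define the smooth functions $\zeta$ and $U$ by $\varepsilon_k=\rho_k(\zeta)$ and $U=\Phi(\zeta)$. We have to prove $U\ge F$.

Choose $\kappa>0$ so small that $\Gamma=\Sigma-\kappa\,\mathrm{Id}$ is positive definite, and write $\Gamma=\sum\mathbf v\mathbf v'$. We regard all functions as functions of $(t,\mathbf z)$, belonging to the covariance matrix $\kappa\,\mathrm{Id}+t\Gamma$, $0\le t\le1$. Put $\|\nabla\zeta\|^2=\sum(\partial_{\mathbf v}\zeta)^2$.

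First we show that

$$\mathcal LU\ge0\quad\text{wherever }U\le F. \tag{4.3}$$

At such a point the induction hypothesis gives $\varepsilon_{k-1}\le\rho_{k-1}(\zeta)$, hence $b_k\le\rho_k(\zeta)+\rho_{k-1}(\zeta)$. By (3.4), (3.3) and (2.3),

$$\rho_k'\,\mathcal L\zeta-\tfrac12\rho_k''\|\nabla\zeta\|^2=\mathcal L\varepsilon_k\le-\frac{(\rho_k')^2\|\nabla\zeta\|^2}{\rho_k+\rho_{k-1}}=-\tfrac12(\rho_k''+\zeta\rho_k')\|\nabla\zeta\|^2 .$$

Since $\rho_k'<0$, it follows that $\mathcal LU=\phi(\zeta)(\mathcal L\zeta+\frac12\zeta\|\nabla\zeta\|^2)\ge0$.

Next let $V_0=\min(U,F)$ at $t=0$. With a standard normal vector $\boldsymbol\eta$, put

$$V(t,\mathbf z)=\mathbf E\,V_0(\mathbf z-\sqrt t\,\Gamma^{1/2}\boldsymbol\eta).$$

Then $V$ is continuous, $0\le V\le F$, and $\mathcal LV=0$ for $t>0$. We claim that $U\ge V$.

Suppose not, and fix $A>\operatorname{tr}\Gamma$. For small $\beta>0$ the function $D=U-V+\beta(\mathbf z'\mathbf z+At)$ attains a negative minimum, necessarily at a point with $t>0$. There $\mathcal LD\le0$. But at this point $U<V\le F$, so (4.3) gives $\mathcal LD\ge\beta(A-\operatorname{tr}\Gamma)>0$. This contradiction proves the claim.

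It remains to let $\kappa\to0$. By (a), $V_0(\mathbf y)=h(\mathbf y/\sqrt\kappa)$, where $h$ is the function $\min(U,F)$ for the unit covariance matrix. For that matrix (c) gives

$$0<\varepsilon_k\le b_k=\sum_{|\alpha|=k}\prod_i b_{\alpha_i}(\Phi).$$

As $x\to\infty$, we have $b_0(\Phi)=1/\Phi\to1$ and $b_j(\Phi)=\rho_j+\rho_{j-1}\to0$ for $j\ge1$. Hence $h(\mathbf y)\to1$ as $\min y_i\to\infty$. Fatou's lemma, applied to the inequality $U\ge V$ at $t=1$, now yields

$$U(\mathbf z)\ge\mathbf P(\Sigma^{1/2}\boldsymbol\eta<\mathbf z)=F(\mathbf z).\qquad\square$$

REMARK 2 Let $x=\Phi^{-1}(F)$, let $\mathbf q$ be the gradient of $\log F$, and let $-N$ be its Hessian. Then $K_1=(1-\mathbf q'N^{-1}\mathbf q)/F$. For $k=1$, inequality (4.2) says that $N-(I_1(x)/\phi(x))\mathbf q\mathbf q'$ is positive semidefinite. This matrix is $-\phi(x)/\Phi(x)$ times the Hessian of $x$. Thus the case $k=1$ is Ehrhard's theorem for orthants.

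## 5 Auxiliary Lemmas for the Convergence

Theorem 3 shows that $\varepsilon_k\to0$ when $F>\frac12$. To reach every point of the open positive orthant we need two further estimates. From now on $\Sigma=R$.

**LEMMA 5** *For $k\ge1$ we have $b_k(\mathbf 0)\le 3(2k+1)^m/F(\mathbf 0)$.*

PROOF. Fix $0<s<1$, and write $B(f)=\sum s^kb_k(f)$. With $\tau$ as in Lemma 2, we prove by induction on the size of $J$ that

$$\frac1{B(F_J)}\ge\frac{(1-s)^m}{(1+s)^{|J|}}F_J(\mathbf z;\tau R). \tag{5.1}$$

For $J=\emptyset$ this is (2.6). Let $i\in J$, $f=F_J$ and $g=\partial_if$. The quantities $W_k$ and $K_k$ below belong to $f$.

As in Lemma 4, $W_k$ lies in the space $\mathcal Q_k$ of $g$, and its squared norm there is $-(-1)^k\partial_iK_k$. Schwarz's inequality in that space gives

$$K_k^2=W_k(\mathbf 0)^2\le-(-1)^k\partial_iK_k\cdot b_k(g). \tag{5.2}$$

Consider

$$A_n=\sum_{k=0}^n(-s)^kK_k=\sum_{j=0}^ns^jb_j(f)\,\frac{1-(-s)^{n-j+1}}{1+s}>0 .$$

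By (5.2) and Cauchy's inequality, $A_n^2\le-\partial_iA_n\cdot B(g)$. In other words, $\partial_i(1/A_n)\ge1/B(g)$. Therefore

$$\frac1{A_n(\mathbf z)}\ge\int_0^\infty\frac{dy}{B(g)(\mathbf z-y\mathbf e_i)} .$$

Fatou's lemma gives $B(f)\le(1+s)\liminf A_n$. Together with the induction hypothesis for $g$, this proves (5.1).

Since $F(\mathbf 0;\tau R)=F(\mathbf 0;R)$, we obtain $s^kb_k(\mathbf 0)\le\tau^{-m}/F(\mathbf 0)$. Now choose $s=k/(k+1)$. □

**LEMMA 6** *Let $\Delta=\sum r_{ij}\partial_i\partial_j$. For $k\ge1$ and $\mathbf z\ge\mathbf 0$ we have*

$$\Delta b_k-\mathbf z'\nabla b_k\ge4k\,b_k. \tag{5.3}$$

PROOF. Write $R=\sum\mathbf v\mathbf v'$. Differentiating $F(\mathbf y;tR)=F(\mathbf y/\sqrt t;R)$ at $t=1$, we obtain

$$\Delta F+\mathbf y'\nabla F=0.$$

Apply $P(\partial)Q(\partial)$ to this identity and put $\mathbf y=\mathbf z$. With $\mathcal D=\sum u_i\,\partial/\partial u_i$, the result is

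$$\sum_{\mathbf v}\langle L_{\mathbf v}P,L_{\mathbf v}Q\rangle+\langle P,L_{\mathbf z}Q\rangle+\langle\mathcal DP,Q\rangle+\langle P,\mathcal DQ\rangle=0. \tag{5.4}$$

Note that $\mathcal DP$ has no constant term. Put $\sigma_k=\sum_{\mathbf v}|S_{\mathbf v,k}|^2$ and $\omega_k=\sum_{\mathbf v}|Y_{\mathbf v,k}|^2$.

First take $P=Q=W_k$, where $k\ge0$. The last two terms of (5.4) vanish by (2.2), and (3.5) gives $\sigma_k-\omega_{k+1}=\mathbf z'\nabla\varepsilon_k$. By (3.3) we also have $\sigma_k+\omega_{k+1}=\Delta\varepsilon_k$. Hence, for $k\ge1$,

$$2\sigma_k=\Delta\varepsilon_k+\mathbf z'\nabla\varepsilon_k,\qquad 2\omega_k=\Delta\varepsilon_{k-1}-\mathbf z'\nabla\varepsilon_{k-1}. \tag{5.5}$$

Next take $P=W_k$ and $Q=W_{k-1}$. The second and fourth terms of (5.4) vanish by (2.2). Since $\mathcal DW_k-kT_k\in\mathcal P_{k-1}$, the third term is

$$\langle\mathcal DW_k,W_k-T_k\rangle=-k\langle T_k,T_k\rangle.$$

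The first term is $\sum\langle S_{\mathbf v,k},Y_{\mathbf v,k}\rangle$. Schwarz's inequality in $\mathcal Q_k$ now gives $kb_k\le(\sigma_k+\omega_k)/2$. By (5.5),

$$4kb_k\le\Delta b_k-\mathbf z'\nabla b_k+2\mathbf z'\nabla\varepsilon_k .$$

For $\mathbf z\ge\mathbf 0$ the last term is nonpositive, by Lemma 4. □

## 6 Convergence of the Approximations

**THEOREM 4** *Let $F$ be given by (1.1), with $R$ nonsingular, and let $k\ge1$.*

*(i) If $F(\mathbf z)=\Phi(x)>\frac12$, then $H_k$ is nonsingular and*

$$0<(-1)^k\big(1-F(\mathbf z)-C_k(\mathbf z)\big)\le\delta_k(x).$$

*(ii) If $\underline z<0$, then $H_k$ is nonsingular and*

$$0<(-1)^k\big(F(\mathbf z)+C_k(\mathbf z)\big)\le\delta_k(|\underline z|).$$

*Both upper bounds are equalities for $m=1$, and they tend to zero by (3.2).*

PROOF. In case (i), Theorems 2 and 3 give $0<\varepsilon_k\le\rho_k(x)<1$, so $K_k\ne0$. By (3.1) the quantity to be estimated equals $\varepsilon_k/(1+(-1)^k\varepsilon_k)$. This increases with $\varepsilon_k$, and the assertion follows from (3.2).

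In case (ii), Theorem 2 gives $\varepsilon_k\ge1/\rho_k(|\underline z|)>1$, so again $K_k\ne0$. The quantity to be estimated equals $1/(\varepsilon_k+(-1)^k)$, and we use (3.2) once more. □

**THEOREM 5** *Let $F$ be given by (1.1), with $R$ nonsingular, and let $\mathbf z$ be fixed. If $\underline z>0$, then for all large $k$ the matrix $H_k$ is nonsingular and $1-F-C_k$ has the sign $(-1)^k$. Moreover,*

$$\lim_{k\to\infty}\frac{\log|1-F(\mathbf z)-C_k(\mathbf z)|}{\sqrt k}=-2\underline z. \tag{6.1}$$

*If $\underline z\le0$, then $C_k(\mathbf z)$ does not tend to $1-F(\mathbf z)$.*

PROOF. Let $\underline z>0$. Put $\ell=2\max z_i$, and let $\theta$ be the positive root of $\theta^2+\ell\theta=4k$. Then $\theta\ge2\sqrt k-\ell/2$. On the cube $[0,\ell]^m$ consider

$$w(\mathbf y)=b_k(\mathbf 0)\sum_{i=1}^m\big(e^{-\theta y_i}+e^{-\theta(\ell-y_i)}\big).$$

Since $r_{ii}=1$, we have $\Delta w-\mathbf y'\nabla w\le(\theta^2+\ell\theta)w=4kw$.

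On the boundary of the cube, $b_k\le b_k(\mathbf 0)\le w$ by Lemma 4. At a positive interior maximum of $b_k-w$, the expression $(\Delta-\mathbf y'\nabla)(b_k-w)$ would be nonpositive, whereas Lemma 6 would make it positive. Thus $b_k\le w$ in the whole cube. With Theorem 2 and Lemma 5 we obtain

$$\rho_k(\underline z)\le\varepsilon_k(\mathbf z)\le b_k(\mathbf z)\le\frac{6m(2k+1)^m}{F(\mathbf 0)}\,e^{-(2\sqrt k-\ell/2)\underline z}.$$

By (2.4), the logarithms of both outer terms are $-(2\underline z+o(1))\sqrt k$. The assertions for $\underline z>0$ now follow from (3.1).

If $\underline z\le0$, then $\varepsilon_k\ge1$ by Theorem 2. Hence $F+C_k\le\frac12$ for every even $k$. □

## 7 Application to the Probabilistic Constraint

The signs of the errors give tests for the constraint $F(\mathbf z)\ge p$ that require no previous knowledge of $F(\mathbf z)$.

**THEOREM 6** *Let $F$ be given by (1.1), with $R$ nonsingular, and let $\frac12<p<1$ and $\underline z>0$.*

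*(i) If $k$ is odd, $H_k$ is nonsingular and $0\le C_k\le1-p$, then $F(\mathbf z)>p$.*

*(ii) If $k$ is even, then $H_k$ is nonsingular, and $C_k\ge1-p$ implies $F(\mathbf z)<p$.*

*Unless $F(\mathbf z)=p$, one of these tests succeeds for some $k$. For odd $k$, the first test succeeds whenever $F(\mathbf z)\ge p+\delta_k(\Phi^{-1}(p))$.*

PROOF. In (i) we have $1/K_k=F+C_k>0$, while $K_k<1$ by Theorem 2. Hence $F+C_k>1$. In (ii) we have $K_k>1$, hence $F+C_k<1$. The last two assertions follow from Theorems 5 and 4 and the monotonicity of $\delta_k$. □

If $\underline z\le0$, the constraint fails trivially for $p>\frac12$.

In the nutrition problem of [9], suppose that a diet covers the requirements of at least 95 per cent of the population. Then $C_1,C_2,C_3,C_4$ give the remaining proportion with errors below $0.013$, $0.0043$, $0.0018$ and $0.0008$, respectively. This holds for any number of nutrients and any nonsingular correlation matrix.

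For $m=2$ all the $C_k$ are expressed through $\phi$ and $\Phi$. With $r=r_{12}$ and subscripts denoting derivatives, the formulas of [9] give

$$F_1=\phi(z_1)\,\Phi\Big(\frac{z_2-rz_1}{\sqrt{1-r^2}}\Big),\qquad F_{12}=\phi_R(\mathbf z),\qquad F_{11}=-z_1F_1-rF_{12},$$

and symmetrically for $F_2$ and $F_{22}$. The first approximation is

$$C_1=\frac{2F_1F_2F_{12}-F_1^2F_{22}-F_2^2F_{11}}{F_{11}F_{22}-F_{12}^2}.$$

For general $m$, the matrix $H_k$ has order $\binom{m+k}{k}-1$, and its entries involve normal probabilities of dimensions up to $m-1$. Our bounds assume exact entries. We make no claim about the cost or the numerical stability of the computation for large $m$ or $k$.

## References

[1] BORELL, C. (2003). The Ehrhard Inequality. *Comptes Rendus Mathématique*, **337**, 663–666.

[2] BYCZKOWSKI, T., J. MAŁECKI and T. ŻAK (2026). Ehrhard-Type Inequalities for Radial Measures. arXiv:2611.27935.

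[3] EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, **53**, 281–301.

[4] FOGARTY, C. B. (2026). Gaussian Comparison above the Median. arXiv:2607.06874.

[5] HASHORVA, E. and J. HÜSLER (2003). On Multivariate Gaussian Tails. *Annals of the Institute of Statistical Mathematics*, **55**, 507–522.

[6] KARLIN, S. (1968). *Total Positivity*, Vol. I, Stanford University Press, Stanford.

[7] McMULLEN, P. (1993). On Simple Polytopes. *Inventiones Mathematicae*, **113**, 419–444.

[8] MULGUND, A. (2026). Stochastic Domination of Gaussian Maxima by the Regular Simplex. arXiv:2609.28452.

[9] PRÉKOPA, A. (1970). On Probabilistic Constrained Programming. *Proceedings of the Princeton Symposium on Mathematical Programming*, Princeton University Press, 113–138.

[10] PRÉKOPA, A. (1971). Logarithmic Concave Measures with Application to Stochastic Programming. *Acta Scientiarum Mathematicarum (Szeged)*, **32**, 301–316.

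[11] RUBEN, H. (1964). An Asymptotic Expansion for the Multivariate Normal Distribution and Mills' Ratio. *Journal of Research of the National Bureau of Standards*, **68B**, 3–11.

[12] SAVAGE, I. R. (1962). Mills' Ratio for Multivariate Normal Distributions. *Journal of Research of the National Bureau of Standards*, **66B**, 93–96.

[13] TIMORIN, V. A. (1999). An Analogue of the Hodge–Riemann Relations for Simple Convex Polytopes. *Russian Mathematical Surveys*, **54**, 381–426.

[14] WALL, H. S. (1948). *Analytic Theory of Continued Fractions*, Van Nostrand, New York.

[15] WYNN, P. (1960). Confluent Forms of Certain Non-linear Algorithms. *Archiv der Mathematik*, **11**, 223–236.
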